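\documentclass[final]{siamltex}
\usepackage{amsmath,amssymb,mathrsfs}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\Ys}{\mathbb{Y}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\usf}{\mathsf{u}}
\newcommand{\zsf}{\mathsf{z}}
\newcommand{\fsf}{\mathsf{f}}
\newcommand{\gsf}{\mathsf{g}}
\newcommand{\asf}{\mathsf{a}}
\newcommand{\bsf}{\mathsf{b}}
\newcommand{\ou}{\bar{\mathsf{u}}}
\newcommand{\oz}{\bar{\mathsf{z}}}
\newcommand{\op}{\bar{\mathsf{p}}}
\newcommand{\diff}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\step}[1]{\par\noindent\framebox{#1}\ }
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{A fractional space-time optimal control problem: $L^2$ and pointwise error estimates for all fractional orders}
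\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We analyze a fully discrete scheme for a box-constrained optimal control problem governed by a parabolic equation with spectral fractional diffusion of order $s\in(0,1)$ and a Caputo derivative of order $\gamma\in(0,1]$. The scheme is that of Antil, Ot\'arola and Salgado, except that the time grid may be graded. They obtained a rate for $\gamma=1$ in $L^2$. We obtain rates for every $s$ and $\gamma$ under weaker hypotheses. For the Laplacian on polygons and convex polyhedra with quasi-uniform meshes, we also obtain rates in the space-time maximum norm. On convex domains, with suitably graded time grids and regular, compatible data, the piecewise constant control converges uniformly with first order in time and space, which is optimal. In the same situation a postprocessed control converges uniformly with every spatial order below $\min\{1+4s,\nu_\Omega\}$, where $\nu_\Omega\in(1,2]$ depends on the domain. No assumption is made on the active set.
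\end{abstract}

\section{Introduction}\label{sec:intro}
This work concerns the accuracy of fully discrete methods for a linear-quadratic control problem whose state equation is fractional in both space and time. Let $\Omega\subset\R^n$ be a bounded Lipschitz polytope, $Q=\Omega\times(0,T)$, $s\in(0,1)$, $\gamma\in(0,1]$ and $\mu>0$. For given $\usf_d$, $\fsf$ and $\usf_0$, the problem is to minimize
\begin{equation}\label{J}
J(\usf,\zsf)=\tfrac12\|\usf-\usf_d\|_{L^2(Q)}^2+\tfrac\mu2\|\zsf\|_{L^2(Q)}^2
\end{equation}
over all pairs that satisfy the \emph{state equation}
\begin{equation}\label{state}
\partial_t^\gamma\usf+\calL^s\usf=\fsf+\zsf\ \text{ in }Q,\qquad \usf(0)=\usf_0\ \text{ in }\Omega,
\end{equation}
and, for constants $\asf\le0\le\bsf$, the \emph{control constraints}
\begin{equation}\label{cc}
\asf\le\zsf\le\bsf\quad\text{a.e. in }Q.
\end{equation}
Here $\partial_t^\gamma$ is the Caputo derivative and $\calL^s$ is the spectral power of $\calL w=-\operatorname{div}(A\nabla w)+cw$ with homogeneous Dirichlet conditions. The matrix $A$ is Lipschitz, symmetric and uniformly positive definite, and $0\le c\in L^\infty(\Omega)$.

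The numerical analysis of \eqref{J}--\eqref{cc} was initiated by Antil, Ot\'arola and Salgado \cite{AOS}. They localize $\calL^s$ by the Caffarelli-Silvestre extension to the cylinder $\Omega\times(0,\infty)$ \cite{CS,ST}. Following \cite{NOS,NOS3}, they then use tensor product finite elements with $N$ degrees of freedom and finite differences with a uniform step $\tau$. The control is piecewise constant. For $\gamma=1$, under $H^2$-regularity of $\calL$ and smoothness of the data, their main result \cite[\S6.2]{AOS} is
\begin{equation}\label{old}
\|\oz-\bar Z\|_{L^2(Q)}\lesssim\tau+|\log N|^{2s}N^{-\frac1{n+1}},
\end{equation}
where $\oz$ and $\bar Z$ are the exact and the discrete optimal control. For $\gamma<1$ they show weak convergence without a rate, because the error estimates for the state equation that they rely on need more time regularity than a constrained control has.

The later results that we know of treat one of the two fractional operators at a time. For $s=1$ and variational discretization of the control, Jin, Li and Zhou \cite{JLZ} obtained the temporal orders $\min\{1,\frac12+\gamma-\epsilon\}$ in $\ell^2(L^2(\Omega))$ and $\gamma-\epsilon$ in $\ell^\infty(L^2(\Omega))$, with essentially second order in space. Wang, Li and Xie \cite{WLX} reached first order in time in $L^2(Q)$, also for rough initial data, by grading the grid towards both endpoints. Glusa and Ot\'arola \cite{GO} considered $\gamma=1$ and the integral fractional Laplacian. All these estimates use Hilbert norms in space. Maximum norm estimates are classical for local elliptic control problems \cite{MR2}, but much less is known for $\calL^s$. For instance, local pointwise bounds for the stationary equation are described as open in \cite{OS}. Our bounds are global and do not settle that question.

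We prove error estimates in $L^q(Q)$, $q\in\{2,\infty\}$, for all $s\in(0,1)$ and $\gamma\in(0,1]$. The time grid has $\K$ steps and is graded with an exponent $r\ge1$; the choice $r=1$ gives the time stepping of \cite{AOS}. Let $\vartheta\le1$ satisfy $0<\vartheta<r(\gamma+1/q)$. For the finite element spaces of \cite{AOS}, Theorem~\ref{th:main} has the following consequences.
\begin{enumerate}
\item For $q=2$, under weaker assumptions on the domain and the data than those behind \eqref{old},
\begin{equation}\label{new}
\|\oz-\bar Z\|_{L^q(Q)}\lesssim\K^{-\vartheta}+N^{-\frac1{n+1}}.
\end{equation}
\item Estimate \eqref{new} also holds for $q=\infty$ if $\calL=-\Delta$, $\Omega$ is a convex polygon or polyhedron, and its meshes are simplicial and quasi-uniform. For the data it suffices that $\fsf$ and $\usf_d$ are Lipschitz and vanish on $\partial\Omega\times(0,T)$, and that $\usf_0\in H^1_0(\Omega)$ has a bounded Laplacian. In particular, $r>1/\gamma$ gives first order at every point of $Q$. Nonconvex polygons are covered with a reduced spatial rate.
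\item If, in addition to the assumptions of item 2, $\Delta\usf_d$ is bounded, then the control $\tilde Z$ obtained by the postprocessing of Meyer and R\"osch \cite{MR} satisfies
\[
\|\oz-\tilde Z\|_{L^\infty(Q)}\lesssim\K^{-\vartheta}+N^{-\frac{\nu}{n+1}}\qquad\text{for all }0<\nu<\min\{1+4s,\nu_\Omega\}.
\]
The number $\nu_\Omega$ is defined in \S\ref{sub:notation} and equals $2$ for a rectangle. There, for $s\ge\frac14$, the spatial exponent of \eqref{old} is almost doubled, in a stronger norm. Unlike \cite{MR}, we assume nothing about the active set.
\end{enumerate}
The exponents in \eqref{new} cannot be improved for piecewise constant controls on these meshes, apart from the endpoint $\vartheta=r(\gamma+1/q)$; see Proposition~\ref{pr:lower}. With $hp$-elements in the extended variable, as proposed in \cite{BMNOSS,MPSV}, $N^{-1/(n+1)}$ can be replaced by $(N/\log^2N)^{-1/n}$ in all three statements.

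We do not use pointwise estimates on the anisotropic meshes of the cylinder. It is known that discretizing the extended variable replaces $\lambda^s$ by a rational function $\psi(\lambda)$ \cite{BMNOSS,Hof}. We use that $\psi$ is a Bernstein function with $\psi(\lambda)\ge\lambda^s$, and that the discrete Caputo derivative generates a positive semigroup. These facts transfer known maximum norm bounds for the finite element Laplacian on $\Omega$ to the fully discrete fractional problem. A convexity argument then takes the place of the assumption on the active set.

Section~\ref{sec:prelim} fixes the setting and collects facts about $\calL^s$. Section~\ref{sec:control} establishes the regularity of the optimal variables. The discretization of the state equation is studied in section~\ref{sec:state}, and that of the control problem in section~\ref{sec:approx}, which contains the main result and the lower bounds.

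\section{Notation and preliminaries}\label{sec:prelim}
\subsection{Notation}\label{sub:notation}
Let $q\in\{2,\infty\}$ and $X=L^q(\Omega)$. We write $\|\cdot\|$ for the norm of $X$ and for operator norms on $X$, and $\|\cdot\|_q$ for the norm of $L^q(Q)$. The constant in $a\lesssim b$ may depend on the problem data, on the exponents that have been fixed and on the regularity of the meshes, but not on the discretization parameters. The same holds for $c_*>0$, whose value may change.

Let $(\lambda_1,\varphi_1)$ be the first eigenpair of $\calL$, set $\lambda_0=\lambda_1/2$, and let $\mathbb H^\rho(\Omega)$ be the domain of $\calL^{\rho/2}$ in $L^2(\Omega)$. We define
\[
\X^\rho=\{w\in\mathbb H^\rho(\Omega):\calL^{\rho/2}w\in X\},\quad \|w\|_{\X^\rho}=\|\calL^{\rho/2}w\|\quad(\rho>0),
\]
and we set $\X^\rho=X$ \emph{for} $\rho\le0$. For $\rho\geq0$, the statement $w\in L^q(0,T;\X^\rho)$ means $\calL^{\rho/2}w\in L^q(Q)$. The space $W^{1,\infty}(0,T;X)$ consists of the Lipschitz maps into $X$. For $\rho\in(0,2)$, $C^\rho$ is the H\"older space on $\bar\Omega$, and $C_0^\rho$ is its subspace of functions that vanish on $\partial\Omega$.

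Let $\mathscr T_\Omega$ be a conforming, shape regular mesh of simplices or $n$-rectangles with maximal diameter $h\le1$. We always work in one of two settings.
\begin{itemize}
\item[(S$_2$)] $q=2$ and $\mathbb H^{3/2}(\Omega)\hookrightarrow H^{3/2}(\Omega)$.
\item[(S$_\infty$)] $q=\infty$, $\calL=-\Delta$, $\Omega$ is a Lipschitz polygon ($n=2$) or a convex polyhedron ($n=3$), and the meshes are simplicial and quasi-uniform.
\end{itemize}
By interpolation, the embedding in (S$_2$) holds if $\calL^{-1}$ maps $H^{\rho-1}(\Omega)$ into $H^{1+\rho}(\Omega)$ for some $\rho\in(\frac12,1]$. The case $\rho=1$ is assumed in \cite{AOS}. For $n=2$, quasi-uniform meshes are understood to extend quasi-uniformly to a larger convex domain, so that \cite{Schatz} applies.

In (S$_\infty$) we fix $\nu_\Omega\in(0,2]$ such that, for all $\rho<\nu_\Omega$ close enough to $\nu_\Omega$,
\begin{equation}\label{holder}
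\|w\|_{C^\rho}\lesssim\|\Delta w\|_{L^m(\Omega)}\qquad\text{if }w\in H^1_0(\Omega)\text{ and }m>n/(2-\rho).
\end{equation}
For a polygon with largest angle $\omega_\Omega$ we take $\nu_\Omega=\min\{2,\pi/\omega_\Omega\}$. This is allowed because $W^{2,m}$-regularity holds for $0<2-2/m<\pi/\omega_\Omega$ \cite[Chapter~4]{Grisvard}. For a convex polyhedron we take some $\nu_\Omega>1$. Indeed, for $\rho>1$ close to $1$ the Green function satisfies
\[
|\nabla_xG(x,z)-\nabla_xG(\tilde x,z)|\lesssim|x-\tilde x|^{\rho-1}\big(|x-z|^{-1-\rho}+|\tilde x-z|^{-1-\rho}\big)
\]
by \cite{GLRS}, and \eqref{holder} follows from H\"older's inequality.

\subsection{Fractional powers of elliptic operators}\label{sub:powers}
For $\phi\in(0,\frac\pi2)$ let $\Sigma_\phi=\{\lambda_0+z:z\ne0,\ |\arg z|<\phi\}$. In both settings, for every such $\phi$,
\begin{equation}\label{res}
\|\calL^\theta(\lambda-\calL)^{-1}\|\lesssim(1+|\lambda|)^{\theta-1},\qquad\lambda\notin\Sigma_\phi,\quad\theta\in[0,1].
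\end{equation}
For $q=2$ this follows from the spectral theorem. For $q=\infty$ and $\theta=0$ it follows by duality, since the Dirichlet heat semigroup is holomorphic of angle $\pi/2$ on $L^1(\Omega)$ \cite{Ouhabaz} and its generator has the same spectrum as in $L^2(\Omega)$ \cite[\S1.6]{Davies}. The moment inequality gives the other values of $\theta$. A Cauchy integral over $\partial\Sigma_\phi$ now yields
\begin{equation}\label{smooth}
\|\calL^{s\theta}e^{-\xi\calL^s}\|\lesssim\xi^{-\theta},\qquad\xi>0,\quad\theta>0.
\end{equation}

\begin{lemma}[H\"older embeddings]\label{le:holder}
In {\rm(S$_\infty$)} we have $\X^{\rho'}\hookrightarrow C^\rho_0$ if $0<\rho<\min\{\rho',\nu_\Omega\}$, and $C_0^{\rho'}\hookrightarrow\X^\rho$ if $0<\rho<\rho'<1$.
\end{lemma}
\begin{proof}
We write $\lambda=\ell^{-2}>0$ and proceed in three steps.
\step1 Let $\|g\|\le1$ and $w=(\lambda+\calL)^{-1}g$. The maximum principle gives $|w|\le\ell^2$ and $|\Delta w|\le2$. Choose $\rho_1\in(\rho,\nu_\Omega)$ and $m$ for which \eqref{holder} holds, with $n/m$ close to $2-\rho_1$. We claim that, for $\ell\le1$ and every ball $B$ of radius $\ell$,
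\[
\|\nabla w\|_{L^m(B\cap\Omega)}\lesssim\ell^{1+n/m}.
\]
If $\Omega$ is not convex, then $\nu_\Omega<1$ and $m<2$, and the claim follows from Caccioppoli's inequality. If $\Omega$ is convex, compare $\pm w$ with $\ell^2(1-e^{-\delta(x)/\ell})$, where $\delta$ is the distance to a supporting hyperplane. This gives $|w(x)|\le\ell R(x)$ with $R(x)=\min\{\ell,\operatorname{dist}(x,\partial\Omega)\}$. The interior gradient estimate on $B(x,R(x))$ then gives $|\nabla w(x)|\lesssim\ell$.
\step2 Let $\{\eta_i\}$ be a smooth partition of unity at scale $\ell\le1$ with bounded overlap. Step 1 and \eqref{holder} give $\|\eta_iw\|_{C^{\rho_1}}\lesssim\ell^{n/m}$. Interpolating with $\|\eta_iw\|\le\ell^2$ and using the bounded overlap, we get $\|w\|_{C^\rho}\lesssim\ell^{2-\rho-\epsilon}$, where $\epsilon>0$ is as small as we wish. For $\ell\ge1$, \eqref{holder} gives $\|w\|_{C^\rho}\lesssim1$. We may assume $\rho'<2$. Then the integral in $\calL^{-\rho'/2}g=C\int_0^\infty\lambda^{-\rho'/2}(\lambda+\calL)^{-1}g\diff\lambda$ converges in $C_0^\rho$, which is the first embedding.
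\step3 Let $\|g\|_{C_0^{\rho'}}\le1$ and $x_0\in\Omega$. The function $b(x)=g(x_0)+\ell^{\rho'}+\ell^{\rho'-2}|x-x_0|^2$ dominates $g$ on $\bar\Omega$. Hence $b+2n\ell^{\rho'}$ is a supersolution of the Dirichlet problem $v-\ell^2\Delta v=g$. Evaluating at $x_0$, and doing the same for $-g$, we find $\|\calL(\lambda+\calL)^{-1}g\|=\|g-v\|\lesssim\min\{1,\lambda^{-\rho'/2}\}$. So $\calL^{\rho/2}g=C\int_0^\infty\lambda^{\rho/2-1}\calL(\lambda+\calL)^{-1}g\diff\lambda$ converges in $X$.
\end{proof}

\subsection{The state equation}
Let $E_{\gamma,\gamma}$ be the Mittag-Leffler function and define
\[
(Sg)(t)=\int_0^tE(t-t')g(t')\diff t',\qquad E(t)=t^{\gamma-1}E_{\gamma,\gamma}(-t^\gamma\calL^s).
\]
If $\usf_0\in\X^{2s}$, the solution of \eqref{state} is $\usf=\usf_0+S(\fsf+\zsf-\calL^s\usf_0)$; see \cite{NOS3,SY}. The function $w=Sg$ satisfies
\begin{equation}\label{integrated}
(I^{1-\gamma}w)(t)+\calL^s\int_0^tw=\int_0^tg.
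\end{equation}
Here $I^0$ is the identity and, for $\gamma<1$, $I^{1-\gamma}$ is convolution with $\omega(t)=t^{-\gamma}/\Gamma(1-\gamma)$; we set $\omega(t)=0$ for $t\le0$. Since $|E_{\gamma,\gamma}(-z)|\lesssim(1+|z|)^{-1}$ for $|\arg z|\le\pi/4$, a Cauchy integral and \eqref{res} show that $E$ is $C^1$ on $(0,T]$ in operator norm and that
\begin{equation}\label{E}
\|E(t)\|+\|\calL^{s\theta}E(t)\|\lesssim t^{\gamma(1-\theta)-1},\qquad\theta\in(0,1).
\end{equation}
The $L^2(Q)$-adjoint $S^*$ is obtained from $S$ by the reflection $t\mapsto T-t$.

\section{The fractional control problem}\label{sec:control}
\subsection{Optimality conditions}
Let $\calN(v)=\max\{\asf,\min\{\bsf,-v/\mu\}\}$. This function has Lipschitz constant at most $1/\mu$, and $\calN(0)=0$. By \cite[\S3]{AOS}, problem \eqref{J}--\eqref{cc} has a unique solution. With $\gsf=\fsf+\oz-\calL^s\usf_0$, it is characterized by
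\begin{equation}\label{opt}
\oz=\calN(\op),\qquad\ou=\usf_0+S\gsf,\qquad\op=S^*(\usf_0-\usf_d)+S^*S\gsf.
\end{equation}

\subsection{Regularity of the optimal control}
We fix a grading exponent $r\ge1$, a temporal rate $\vartheta$ and a spatial rate $\nu$ such that
\begin{gather}
0<\vartheta\le1,\qquad\vartheta<r(\gamma+1/q),\label{theta}\\
0<\nu<1+4s,\qquad\nu\le1\ \text{ in (S$_2$)},\qquad\nu<\nu_\Omega\ \text{ in (S$_\infty$)}.\label{nu}
\end{gather}
From now on we assume that, for some $\sigma>\nu$,
\begin{equation}\label{data}
\begin{gathered}
\usf_0\in\X^{\max\{\sigma,2s\}},\qquad\fsf,\usf_d\in W^{1,q}(0,T;X),\\
\usf_d\in L^q(0,T;\X^{\sigma-2s}),\qquad\fsf\in L^q(0,T;\X^{\sigma-4s}).
\end{gathered}
\end{equation}
Decreasing $\sigma$, we may and do assume that $\sigma<\min\{2,1+4s\}$, and that $\sigma<\nu_\Omega$ in (S$_\infty$). Regularity in space follows from a bootstrap argument, as in \cite[\S3.3]{AOS}.

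\begin{theorem}[regularity in space]\label{th:regx}
We have $\op\in L^q(0,T;\X^\rho)$ for all $\rho<\sigma$, and $\oz\in L^q(0,T;\X^\rho)$ for all $\rho<\min\{\sigma,1\}$. In particular, $\gsf\in L^q(0,T;\X^{\sigma-4s})$.
\end{theorem}
\begin{proof}
If $0\le\rho<\rho'<\min\{\sigma,1\}$, then $\|\calN(v)\|_{\X^\rho}\lesssim\|v\|_{\X^{\rho'}}$. For $q=\infty$ this follows from Lemma~\ref{le:holder}. For $q=2$ it follows by nonlinear interpolation, as $\calN$ is Lipschitz on $L^2(\Omega)$ and $|\nabla\calN(v)|\le|\nabla v|/\mu$. By \eqref{E} and Young's inequality, $S$ and $S^*$ map $L^q(0,T;\X^\rho)$ into $L^q(0,T;\X^{\rho'})$ whenever $\rho'<\rho+2s$.

Suppose that $\oz\in L^q(0,T;\X^\rho)$, which is true for $\rho=0$. By \eqref{opt}, $\op$ then has every regularity index below $\min\{\sigma,\rho+4s\}$, and $\oz$ has every index below $\min\{\sigma,\rho+4s,1\}$. Finitely many repetitions prove the assertion for $\oz$. The other two follow because $\sigma-4s<\min\{\sigma,1\}$.
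\end{proof}

In time, singularities appear at both endpoints. By \eqref{theta} we can fix $\beta\in[0,1-1/q)$ and $\theta_0\in(0,1)$ such that
\begin{equation}\label{beta}
\vartheta\le r(1-\beta),\qquad\gamma_0+\beta+1/q>1,\quad\text{where }\gamma_0=\gamma(1-\theta_0).
\end{equation}
Let $d(t)=\min\{t,T-t\}$. We call $\mathfrak m\ge0$ a \emph{majorant} of $w\in C([0,T];X)$ if $\|w(t)-w(t')\|\le\int_{t'}^t\mathfrak m$ for all $t'<t$. We denote by $\W$ the space of functions with finite norm
\[
\|w\|_\W=\max_t\|w(t)\|+\inf_{\mathfrak m}\|d^\beta\mathfrak m\|_{L^q(0,T)}.
\]
It contains $W^{1,q}(0,T;X)$, it is invariant under $t\mapsto T-t$, and $\|\calN(w)\|_\W\le\|w\|_\W/\mu$. Since $d^{-\beta}\in L^{q'}(0,T)$, with $q'$ the conjugate exponent, weak-$*$ compactness of the functions $d^\beta\mathfrak m$ shows that a uniform limit of a bounded sequence in $\W$ belongs to $\W$. Let $S_\eta$ be defined as $S$, with $E(t)$ replaced by zero for $t>\eta$.

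\begin{lemma}[weighted estimates]\label{le:W}
The operators $S$, $S^*$ and $\calL^{s\theta_0}S$ are bounded on $\W$. The norms of $S_\eta$ and $S_\eta^*$, on $\W$ and on $L^\infty(0,T;X)$, tend to zero as $\eta\downarrow0$.
\end{lemma}
\begin{proof}
Consider a convolution operator whose kernel is bounded in norm by $k_\eta(t)=t^{\gamma_0-1}\mathbf 1_{(0,\eta)}(t)$. Its norm on $L^\infty(0,T;X)$ is at most $\eta^{\gamma_0}/\gamma_0$. If $g$ has the majorant $\mathfrak m$, the splitting $g=g(0)+(g-g(0))$ shows that its image has the majorant $k_\eta\|g(0)\|+k_\eta*\mathfrak m$. By \eqref{beta}, $\|d^\beta k_\eta\|_{L^q(0,T)}$ is finite and tends to zero with $\eta$. Moreover, $k_\eta*\mathfrak m$ is bounded by $C\eta^{\gamma_0}$ times the Hardy-Littlewood maximal function of $\mathfrak m$. The maximal operator is bounded for the norm $\|d^\beta\cdot\|_{L^q(0,T)}$, because $d^{2\beta}$ is a Muckenhoupt $A_2$ weight if $q=2$ and $d^{-\beta}$ is an $A_1$ weight if $q=\infty$. It remains to use \eqref{E} with $\theta=\theta_0$, and reflection.
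\end{proof}

\begin{theorem}[regularity in time]\label{th:regt}
The functions $\oz$, $\gsf$ and $\op$ belong to $\W$.
\end{theorem}
\begin{proof}
The kernel of $S-S_\eta$ has bounded variation. Hence this operator and its adjoint map $L^\infty(0,T;X)$, which contains $\oz$, into $W^{1,\infty}(0,T;X)$. Consequently $\op=S_\eta^*S_\eta\oz+w_\eta$, where
\[
w_\eta=S^*\big(\usf_0-\usf_d+S(\fsf-\calL^s\usf_0)\big)+(S^*-S^*_\eta)S\oz+S_\eta^*(S-S_\eta)\oz\in\W.
\]
For small $\eta$, Lemma~\ref{le:W} shows that $\Psi(z)=\calN(S_\eta^*S_\eta z+w_\eta)$ is a contraction on $L^\infty(0,T;X)$ and that $\|\Psi(z)\|_\W\le\frac12\|z\|_\W+\|w_\eta\|_\W/\mu$. Its iterates starting from zero are thus bounded in $\W$, and they converge uniformly to the fixed point $\oz$. So $\oz\in\W$, and the rest follows from \eqref{opt}.
\end{proof}

\section{Approximation of the state equation}\label{sec:state}
\subsection{Time discretization}
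As in \cite{WLX}, we grade the grid towards both endpoints:
\[
t_k=\frac T2\Big(\frac{2k}{\K}\Big)^r\quad(0\le k\le\K/2),\qquad t_k=T-t_{\K-k}\quad(\K/2\le k\le\K).
\]
Let $I_k=(t_{k-1},t_k]$, $\tau_k=|I_k|$ and $\langle k\rangle=\min\{k,\K+1-k\}$. Then $\tau_k\approx\K^{-r}\langle k\rangle^{r-1}$, so that neighboring steps are comparable. Moreover,
\begin{equation}\label{grid}
l\,\tau_j\lesssim t_k-t_{k-l}\qquad\text{if }1\le l\le k\text{ and }|k-j|\le2l.
\end{equation}
Indeed, at least half of the indices $i\in(k-l,k]$ satisfy $\langle i\rangle>l/4$, and for these $\langle j\rangle\le\langle i\rangle+3l\le13\langle i\rangle$.

We identify sequences $W=\{W^k\}_{k=1}^\K$ with piecewise constant functions, and denote by $\Pi_\tau$ the averaging over the intervals $I_k$. Define
\[
(BW)^k=(I^{1-\gamma}W)(t_k),\qquad(DW)^k=\frac{(BW)^k-(BW)^{k-1}}{\tau_k},\qquad(BW)^0=0.
\]
Thus $B$ is the identity if $\gamma=1$, and $B_{kj}=\int_{I_j}\omega(t_k-t)\diff t$ otherwise. The discrete Caputo derivative of a sequence with initial value $W^0$ is $D(W-W^0)$. This is the piecewise constant discontinuous Galerkin method. For $\gamma=1$ it is the backward Euler method, and for $r=1$ it is exactly the difference formula of \cite[\S5.1]{AOS}. Since the grid is symmetric, the $L^2(0,T)$-adjoint $D^*$ is obtained from $D$ by reflection.

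Let $b_{kj}$ be the entries of $B^{-1}$ and $G_{kj}=\sum_{i=j}^kb_{ki}$, so that $(D^{-1})_{kj}=G_{kj}\tau_j$. The sign argument in the next lemma is a variable step version of Kaluza's lemma; compare \cite{LTZ}.

\begin{lemma}[positivity]\label{le:pos}
On any time grid, the matrices $e^{-\xi D}$, $\xi\ge0$, are nonnegative and are contractions on $L^q(0,T)$. Moreover, $b_{kj}\le0$ for $j<k$, and
\begin{equation}\label{G}
\sum_{k>j}\tau_k|b_{kj}|\le\frac{\tau_j}{B_{jj}},\qquad0\le G_{kj}\le(t_k-t_{j-1})^{\gamma-1}\quad(j\le k).
\end{equation}
\end{lemma}
\begin{proof}
The off-diagonal entries of $D$ are nonpositive, $D\mathbf 1\ge0$, and $\sum_k\tau_kD_{kj}=B_{\K j}\ge0$. Hence $e^{-\xi D}$ is nonnegative and contractive on $L^\infty$ and $L^1$, and so also on $L^2$. Since $D$ is triangular with positive diagonal, $D^{-1}=\int_0^\infty e^{-\xi D}\diff\xi$, whence $G_{kj}\ge0$. The rest is trivial for $\gamma=1$, so let $\gamma<1$.

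Clearly $b_{jj}>0\ge b_{j+1,j}$. The quotient $B_{ki}/B_{k-1,i}$ is nonincreasing in $i\le k-1$, being a weighted mean over $I_i$ of the decreasing function $((t_{k-1}-t)/(t_k-t))^\gamma$. For $k\ge j+2$, rows $k$ and $k-1$ of $BB^{-1}=I$ give
\[
B_{kk}b_{kj}=\sum_{i=j+1}^{k-1}\Big(\frac{B_{kj}}{B_{k-1,j}}B_{k-1,i}-B_{ki}\Big)b_{ij},
\]
so $b_{kj}\le0$ by induction on $k$. For $j<\K$ we have $\sum_{k>j}B_{\K k}|b_{kj}|=B_{\K j}/B_{jj}$. Since $B_{\K k}/\tau_k$ increases with $k$, this implies the first bound in \eqref{G}. Finally, let $W$ be the indicator function of $(t_{j-1},T]$. Then $DW\ge0$, and $G_{ki}$ is nondecreasing in $i\le k$. Therefore
\[
1=\sum_{i=j}^kG_{ki}\tau_i(DW)^i\ge G_{kj}(BW)^k=G_{kj}\frac{(t_k-t_{j-1})^{1-\gamma}}{\Gamma(2-\gamma)},
\]
and $\Gamma(2-\gamma)\le1$.
\end{proof}

For $w\in C([0,T];X)$, let $R_\tau w$ be the piecewise constant function that satisfies $(BR_\tau w)^k=(I^{1-\gamma}w)(t_k)$ for all $k$. Pointwise-in-time estimates for discontinuous Galerkin time stepping are also the subject of the recent preprint \cite{DG26}. We give a direct proof of the bound that we need.

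\begin{lemma}[approximation in time]\label{le:R}
For every $w\in\W$,
\[
\|w-\Pi_\tau w\|_q+\|w-R_\tau w\|_q\lesssim\K^{-\vartheta}\|w\|_\W.
\]
\end{lemma}
\begin{proof}
We proceed in three steps.
\step1 Let $\mathfrak m$ be a majorant of $w$. The oscillation of $w$ on $I_k$ is at most $o^k=\int_{I_k}\mathfrak m$. Since $\beta q'<1$, \eqref{beta} gives
\[
\tau_k^{1/q}\|d^{-\beta}\|_{L^{q'}(I_k)}\lesssim\K^{-r(1-\beta)}\langle k\rangle^{r(1-\beta)-1}\lesssim\K^{-\vartheta}.
\]
By H\"older's inequality, $\|o\|_{L^q(0,T)}\lesssim\K^{-\vartheta}\|d^\beta\mathfrak m\|_{L^q(0,T)}$. This proves the bound for $\Pi_\tau$, and also that for $R_\tau$ if $\gamma=1$.
\step2 Let $\gamma<1$. Add the interval $I_0=(-\tau_1,0]$ to the grid. As $B$ is triangular, this does not change $b_{kj}$ for $j\ge1$, and Lemma~\ref{le:pos} applies to the enlarged grid. Set $\phi_k(t)=\sum_{i=0}^kb_{ki}\omega(t_i-t)$. Then $(R_\tau w)^k=\int_0^{t_k}\phi_kw$, and $\int_{I_j}\phi_k=\delta_{kj}$ for $0\le j\le k$. Hence
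\[
\|(R_\tau w-\Pi_\tau w)^k\|\le\sum_{j=1}^k\Phi_{kj}\,o^j,\qquad\Phi_{kj}=\int_{I_j}|\phi_k|,\qquad\Phi_{kk}=1.
\]
Fix $1\le j<k$. The function $\chi(t)=\sum_{i=j}^kb_{ki}\,\omega(t_i-t)/\omega(t_k-t)$ is nonincreasing for $t<t_j$, because $b_{ki}\le0$ for $i<k$. On $I_j$ we have $\phi_k=\chi\,\omega(t_k-\cdot)$, with mean zero. Thus $\chi(t_{j-1})\ge0$ and $\Phi_{kj}\le2\chi(t_{j-1})B_{kj}$. On $I_{j-1}$ we have $\phi_k=\chi\,\omega(t_k-\cdot)+b_{k,j-1}\omega(t_{j-1}-\cdot)$, again with mean zero. Thus $\chi(t_{j-1})B_{k,j-1}\le|b_{k,j-1}|B_{j-1,j-1}$. Since $B_{kj}\approx\tau_j(t_k-t_{j-1})^{-\gamma}\approx B_{k,j-1}$, we conclude that
\begin{equation}\label{Phi}
\Phi_{kj}\lesssim|b_{k,j-1}|B_{j-1,j-1}\approx(G_{kj}-G_{k,j-1})\,\tau_j^{1-\gamma}.
\end{equation}
\step3 From \eqref{Phi} and \eqref{G} we get $\sum_k\tau_k\Phi_{kj}\lesssim\tau_j$. For the row sums let $l\in\{1,2,4,\dots\}$ with $l<k$. Telescoping in \eqref{Phi} and using \eqref{grid} and \eqref{G}, we obtain
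\[
\sum_{j:\ l\le k-j<2l}\Phi_{kj}\lesssim G_{k,k-l}\Big(\frac{t_k-t_{k-l}}{l}\Big)^{1-\gamma}\le l^{\gamma-1}.
\]
Hence $\sum_j\Phi_{kj}\lesssim1$. By Schur's test the matrix $\Phi$ is bounded on $L^q(0,T)$, and Step 1 finishes the proof.
\end{proof}

\subsection{Space discretization}
Let $\U\subset H^1_0(\Omega)$ be the first degree finite element space over $\mathscr T_\Omega$. We denote by $\calL_h:\U\to\U$ the Galerkin discretization of $\calL$, and by $\pi_h$ and $R_h$ the $L^2$ and Ritz projections onto $\U$. In (S$_\infty$) we use three published results. For $v\in X$, $V\in\U$, $t>0$ and $w\in H^1_0(\Omega)\cap C(\bar\Omega)$,
\begin{gather}
\|\pi_hv\|\lesssim\|v\|,\qquad\|e^{-t\calL_h}V\|+t\|\calL_he^{-t\calL_h}V\|\lesssim\|V\|,\label{fe1}\\
\|w-R_hw\|\lesssim(1+|\log h|)\inf_{W\in\U}\|w-W\|.\label{fe2}
\end{gather}
See \cite{DDW} and \cite{Li} for \eqref{fe1}, and \cite{Schatz} ($n=2$) and \cite[Theorem 12]{LV} ($n=3$) for \eqref{fe2}. In (S$_2$), \eqref{fe1} is trivial. For $n\le3$, $\calL^{-1}$ maps $L^2(\Omega)$ into some $C_0^\rho$. Writing $V=R_h\calL^{-1}\calL_hV$, we therefore deduce from \eqref{fe2} that, in (S$_\infty$),
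\begin{equation}\label{fe3}
\|V\|\lesssim\|\calL_hV\|_{L^2(\Omega)}\qquad\forall V\in\U.
\end{equation}

In both settings, then, $\calL_h^{-1}$ is uniformly bounded and $e^{-t\calL_h}$ is uniformly analytic. So there are $\phi_0<\pi/2$ and $c_0\in(0,\lambda_0]$, independent of $h$, with the following property. The boundary $\mathscr C$ of $\{|\arg\lambda|<\phi_0,\ |\lambda|>c_0\}$ encloses the spectra of $\calL$ and $\calL_h$, and on $\mathscr C$ we have \eqref{res} and $\|(\lambda-\calL_h)^{-1}\pi_h\|\lesssim|\lambda|^{-1}$. We compare the two resolvents on $\mathscr C$; in $L^2(\Omega)$ this is the approach of \cite{BLP}.

\begin{lemma}[resolvent error]\label{le:res}
Let $0\le\rho\le\nu<\sigma'\le2$. For $\lambda\in\mathscr C$ and $g\in\X^\rho$,
\[
\|(\lambda-\calL)^{-1}g-(\lambda-\calL_h)^{-1}\pi_hg\|\lesssim h^\nu|\lambda|^{(\sigma'-\rho)/2-1}\|g\|_{\X^\rho}.
\]
\end{lemma}
\begin{proof}
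Let $w=(\lambda-\calL)^{-1}g$ and let $e$ be the error. In (S$_\infty$), the identity $\calL_hR_h=\pi_h\calL$ gives $e=(I-\lambda(\lambda-\calL_h)^{-1}\pi_h)(w-R_hw)$. We apply \eqref{fe2} and Lemma~\ref{le:holder} with a H\"older exponent slightly above $\nu$, which absorbs the logarithm. This gives $\|e\|\lesssim h^\nu\|w\|_{\X^{\sigma'}}$, and \eqref{res} concludes the argument.

In (S$_2$), let $\|v\|_\lambda^2=\|\nabla v\|^2+|\lambda|\|v\|^2$. For $\lambda\in\mathscr C$ the form of $\calL-\lambda$ is uniformly bounded, and uniformly coercive in modulus, for this norm. Hence $\|e\|_\lambda\lesssim\inf_{W\in\U}\|w-W\|_\lambda$. Suppose first that $|\lambda|h^2\le1$. Then $\inf_W\|v-W\|_\lambda\lesssim h^{1/2}\|v\|_{\X^{3/2}}$ for all $v\in\X^{3/2}$. The Aubin-Nitsche argument and \eqref{res} give $\|e\|\lesssim h|\lambda|^{-1/4}\|w\|_{\X^{3/2}}$. If $|\lambda|h^2\ge1$, then $\|e\|\le|\lambda|^{-1/2}\|e\|_\lambda\lesssim h\|w\|_{\X^1}$. In either case \eqref{res} yields
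\[
\|e\|\lesssim h|\lambda|^{-(1+\rho')/2}\|g\|_{\X^{\rho'}},\qquad\rho'\in[0,1].
\]
Take $\rho'=\rho/\nu$ and interpolate, with weight $\nu$, against $\|e\|\lesssim|\lambda|^{-1}\|g\|$. This gives the assertion even for $\sigma'=\nu$.
\end{proof}

We turn to the extended variable. Let $\alpha=1-2s$ and $d_s=2^\alpha\Gamma(1-s)/\Gamma(s)$. Let $\Ys$ be any finite dimensional subspace of the weighted Sobolev space $H^1(y^\alpha,(0,\infty))$ whose elements do not all vanish at $y=0$. For $\lambda>0$ define
\begin{equation}\label{psi}
\psi(\lambda)=\min\Big\{\frac1{d_s}\int_0^\infty y^\alpha(|v'|^2+\lambda v^2)\diff y:\ v\in\Ys,\ v(0)=1\Big\}.
\end{equation}
Over the whole weighted space the minimum is $\lambda^s$. It is attained at $\mathsf w(\sqrt\lambda y)$, where $\mathsf w(y)=2^{1-s}y^sK_s(y)/\Gamma(s)$ and $K_s$ is the modified Bessel function \cite{NOS,ST}. Thus $\psi(\lambda)\ge\lambda^s$. The space $\Ys$ will enter our estimates only through the number
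\[
\eps=\sup_{\lambda\ge\lambda_0}\big(\lambda^{-s}-\psi(\lambda)^{-1}\big).
\]

\begin{proposition}[two choices of $\Ys$]\label{pr:eps}
Let $\Y\ge1$, and let $\Ys$ consist of the continuous piecewise polynomials on $0=y_0<\dots<y_M=\Y$ that vanish for $y\ge\Y$.

{\rm(i)} For degree one and $y_m=(m/M)^\zeta\Y$ with $\zeta>1/s$, we have $\eps\lesssim\Y^{2/\zeta}M^{-2}+e^{-\sqrt{\lambda_0}\Y}$.

{\rm(ii)} For degree $M$, $\Y=M$ and $y_m=2^{m-M}\Y$, $m\ge1$, we have $\eps\lesssim e^{-c_*M}$.
\end{proposition}
\begin{proof}
Rescale the mesh by $\sqrt\lambda$ and put $Y=\sqrt\lambda\Y\ge\sqrt{\lambda_0}$. The function $\mathsf w$ decreases strictly from $\mathsf w(0)=1$, and
\[
\mathsf w'(y)=-Cy^sK_{1-s}(y),\qquad\mathsf w(y)\lesssim e^{-3y/4},\qquad|\mathsf w'(y)|+y|\mathsf w''(y)|\lesssim y^{2s-1}e^{-3y/4}.
\]
Let $\mathcal I\mathsf w$ be a piecewise polynomial that agrees with $\mathsf w$ at the nodes and is linear on the first cell. Use $(\mathcal I\mathsf w-\mathsf w(Y))/(1-\mathsf w(Y))$, extended by zero, as a competitor in \eqref{psi}. Its excess energy equals the energy of its difference with the minimizer $\mathsf w$. Hence
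\[
\lambda^{-s}-\psi(\lambda)^{-1}\lesssim\lambda^{-s}\min\big\{1,\ e^{-Y}+\|\mathsf w-\mathcal I\mathsf w\|^2_{H^1(y^\alpha,(0,Y))}\big\}.
\]
If $\sqrt\lambda y_1\le1$, the first cell contributes at most $C(\sqrt\lambda y_1)^{2s}$ to the squared norm.

In case (i) let $\delta=Y^{1/\zeta}/M$. Since $\lambda^{-s}\delta^2\lesssim\Y^{2/\zeta}M^{-2}$, it suffices to bound the squared norm by $C\delta^2$ when $\delta\le1$. The first cell gives $\delta^{2s\zeta}\le\delta^2$. On any other cell the values of $y$ are comparable, and the length is at most $C\min\{y,\delta y^{1-1/\zeta}\}$. These cells give at most $C\delta^2\int_0^\infty y^{2s-1-2/\zeta}(1+y^2)e^{-y}\diff y\lesssim\delta^2$.

In case (ii) we may assume $\sqrt\lambda y_1\le1$, since otherwise $\lambda^{-s}\le y_1^{2s}$. On a cell $(z_0,2z_0)$ let $(\mathcal I\mathsf w)'$ be the $L^2$-projection of $\mathsf w'$ onto polynomials of degree $M-1$. On the disc $|z-\frac32z_0|\le z_0$ the function $\mathsf w'$ is holomorphic and bounded by $Cz_0^{2s-1}e^{-z_0/4}$, because $|K_{1-s}(z)|\le K_{1-s}(\operatorname{Re}z)$. By Taylor expansion the cell contributes at most $C4^{-M}z_0^{2s}(1+z_0^2)e^{-z_0/2}$. Summing over the cells gives $\eps\lesssim y_1^{2s}+4^{-M}+e^{-\sqrt{\lambda_0}M}$.
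\end{proof}

Following \cite{BMNOSS}, choose a basis $\{v_i\}$ of $\Ys$ with $\int y^\alpha v_iv_j=d_s\delta_{ij}$ and $\int y^\alpha v_i'v_j'=d_s\Lambda_i\delta_{ij}$, where $\Lambda_i>0$. In this basis \eqref{psi} gives
\begin{equation}\label{stieltjes}
\frac1{\psi(\lambda)}=\sum_i\frac{v_i(0)^2}{\lambda+\Lambda_i}.
\end{equation}
So $\psi$ is holomorphic for $\operatorname{Re}\lambda>0$ and is the reciprocal of a nonzero Stieltjes function. It is therefore a Bernstein function: for each $\xi>0$, $e^{-\xi\psi}$ is the Laplace transform of a nonnegative measure on $[0,\infty)$ of mass at most one \cite[Theorems 5.2 and 7.3]{SSV}. The same is true of $e^{-\xi\lambda^s}$. Together with \eqref{fe1} and $\psi(\lambda)\ge\lambda^s$ for $\lambda>0$, this gives, uniformly in $\Ys$ and $\xi>0$,
\begin{gather}
\|e^{-\xi\calL^s}\|+\|e^{-\xi\psi(\calL_h)}\pi_h\|\lesssim1,\label{sub1}\\
|e^{-\xi\lambda^s}|,\ |e^{-\xi\psi(\lambda)}|\le e^{-\xi(\operatorname{Re}\lambda)^s}\qquad(\operatorname{Re}\lambda>0).\label{sub2}
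\end{gather}
In what follows, $\kappa\in(0,1)$ is arbitrary but fixed.

\begin{lemma}[semigroup error]\label{le:F}
Let $F(\xi)=e^{-\xi\calL^s}-e^{-\xi\psi(\calL_h)}\pi_h$ and $j\in\{1,2\}$. For any $\nu$ as in \eqref{nu} and any $\sigma>\nu$ there is $\theta\in(0,1)$ such that
\[
\|F(\xi)g\|\lesssim(h^\nu+\eps^\kappa)\,\xi^{-j\theta}e^{-c_*\xi}\|g\|_{\X^{\sigma-2js}},\qquad\xi>0.
\]
\end{lemma}
\begin{proof}
We add and subtract $e^{-\xi\psi(\calL)}$.
\step1 Let $f_\xi(\lambda)=e^{-\xi\lambda^s}-e^{-\xi\psi(\lambda)}$. The map $x\mapsto e^{-\xi/x}$ has Lipschitz constant at most $1/\xi$ on $(0,\infty)$. Hence $|f_\xi|\le\eps/\xi$ on $[\lambda_0,\infty)$, while $|f_\xi|\le2$ for $\operatorname{Re}\lambda\ge\lambda_0$. The three lines theorem in the variable $\log(\lambda-\lambda_0)$ gives $|f_\xi|\le2(\eps/\xi)^{1-2\phi/\pi}$ on $\partial\Sigma_\phi$. Choose $\phi$ with $1-2\phi/\pi>\kappa$. A geometric mean with \eqref{sub2} gives $|f_\xi(\lambda)|\le2(\eps/\xi)^\kappa e^{-c_*\xi|\lambda|^s}$ on $\partial\Sigma_\phi$. By Cauchy's formula and \eqref{res}, for any $\theta\in(\kappa,1)$,
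\[
\|f_\xi(\calL)\|\lesssim(\eps/\xi)^\kappa\int_{\lambda_0}^\infty e^{-c_*\xi x^s}\frac{\mathrm dx}x\lesssim\eps^\kappa\xi^{-\theta}e^{-c_*\xi}.
\]
\step2 Let $\rho=\min\{\nu,\max\{\sigma-2js,0\}\}$. Then $\nu-\rho<2js$, so there is $\sigma'\in(\nu,2)$ with $\sigma'-\rho<2js$. Cauchy's formula on $\mathscr C$, \eqref{sub2} and Lemma~\ref{le:res} bound $\|e^{-\xi\psi(\calL)}g-e^{-\xi\psi(\calL_h)}\pi_hg\|$ by
\[
Ch^\nu\|g\|_{\X^\rho}\int_{c_0/2}^\infty e^{-c_*\xi x^s}x^{(\sigma'-\rho)/2-1}\diff x\lesssim h^\nu\xi^{-(\sigma'-\rho)/(2s)}e^{-c_*\xi}\|g\|_{\X^\rho}.
\]
In both steps the exponent of $1/\xi$ is less than $j$, and it can be increased at the price of a smaller $c_*$.
\end{proof}

\subsection{A fully discrete scheme}
The bilinear form of the extension problem is
\[
a(V,W)=\frac1{d_s}\int_{\Omega\times(0,\infty)}y^\alpha\big(A\nabla_xV\cdot\nabla_xW+\partial_yV\partial_yW+cVW\big).
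\]
Let $U^0\in\U$ and $Z\in L^2(Q)$. The scheme computes $V^k\in\U\otimes\Ys$, with trace $U^k=V^k(\cdot,0)$, such that for $k=1,\dots,\K$ and all $W\in\U\otimes\Ys$
\begin{equation}\label{scheme}
\big((D(U-U^0))^k,W(\cdot,0)\big)_{L^2(\Omega)}+a(V^k,W)=\big((\Pi_\tau(\fsf+Z))^k,W(\cdot,0)\big)_{L^2(\Omega)}.
\end{equation}
The products of the eigenfunctions of $\calL_h$ with the $v_i$ diagonalize $a$. By \eqref{stieltjes}, the trace $U=U(Z)$ is therefore the solution of $D(U-U^0)+\psi(\calL_h)U=\Pi_\tau\pi_h(\fsf+Z)$. That is,
\[
U(Z)=U^0+S_{\tau h}(\fsf+Z-\psi(\calL_h)U^0),\qquad S_{\tau h}=(D+\psi(\calL_h))^{-1}\Pi_\tau\pi_h.
\]
We also need $S_\tau=(D+\calL^s)^{-1}\Pi_\tau$. We write $S^{(1)}=S$ and $S^{(2)}=S^*S$, and likewise for $S_\tau$ and $S_{\tau h}$. For a family $H(\xi)$ of spatial operators, set
\begin{align*}
\mathcal T_1[H]g&=\int_0^\infty e^{-\xi D}\Pi_\tau H(\xi)g\diff\xi,\\
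\mathcal T_2[H]g&=\int_0^\infty\!\!\int_0^\infty e^{-\xi'D^*}e^{-\xi D}\Pi_\tau H(\xi+\xi')g\diff\xi\diff\xi'.
\end{align*}
Temporal and spatial operators commute, so
\begin{equation}\label{rep}
S_\tau^{(j)}=\mathcal T_j[e^{-\xi\calL^s}],\qquad S^{(j)}_{\tau h}=\mathcal T_j[e^{-\xi\psi(\calL_h)}\pi_h].
\end{equation}

\begin{lemma}[stability]\label{le:stab}
Let $j\in\{1,2\}$ and $\theta\in(0,1)$. If $\|H(\xi)g(t)\|\le(1+\xi^{-j\theta})m(t)$ for all $\xi>0$ and a.e.\ $t$, then $\|\mathcal T_j[H]g\|_q\lesssim\|m\|_{L^q(0,T)}$. In particular, $S_\tau$, $S_{\tau h}$ and their adjoints are uniformly bounded on $L^q(Q)$. In {\rm(S$_\infty$)}, for each $\delta>0$ there is $C_\delta$, independent of the discretization, such that
\begin{equation}\label{ehrling}
\|S_{\tau h}g\|_\infty\le\delta\|g\|_\infty+C_\delta\|g\|_2\qquad\forall g\in L^\infty(Q).
\end{equation}
\end{lemma}
\begin{proof}
By \eqref{G}, every $m\ge0$ satisfies
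\begin{equation}\label{Dinv}
(D^{-1}\Pi_\tau m)^k\le\int_0^{t_k}(t_k-t)^{\gamma-1}m(t)\diff t.
\end{equation}
So $D^{-1}$ is bounded on $L^\infty(0,T)$. By reflection and duality it is bounded on $L^1$, and hence on $L^2$. By Lemma~\ref{le:pos}, the matrix $\mathcal D=\int_0^\infty(1+\xi^{-\theta})e^{-\xi D}\diff\xi$ satisfies $0\le\mathcal D\le2D^{-1}+\int_0^1\xi^{-\theta}e^{-\xi D}\diff\xi$ entrywise. Thus $\mathcal D$ and $\mathcal D^*$ are bounded on $L^q(0,T)$. By positivity, $\|\mathcal T_1[H]g(t)\|\le(\mathcal D\Pi_\tau m)(t)$. Since $1+(\xi+\xi')^{-2\theta}\le(1+\xi^{-\theta})(1+\xi'^{-\theta})$, also $\|\mathcal T_2[H]g(t)\|\le(\mathcal D^*\mathcal D\Pi_\tau m)(t)$. This proves the first assertion. The second follows from \eqref{sub1}, \eqref{rep} and reflection.

To prove \eqref{ehrling}, split the integral in \eqref{rep} at $\xi=\eta$. The part $\xi<\eta$ is bounded by $C\eta\|g\|_\infty$. For $\xi\ge\eta$, \eqref{fe3} and $\psi(\lambda)\ge\lambda^s$ give
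\[
\|e^{-\xi\psi(\calL_h)}\pi_hv\|\lesssim\sup_{\lambda>0}\big(\lambda e^{-\eta\lambda^s}\big)\|v\|_{L^2(\Omega)}.
\]
Now use \eqref{Dinv} with $m(t)=\|g(t)\|_{L^2(\Omega)}$ and split that integral at $t_k-t=\eta'$. The part $\xi\ge\eta$ is then bounded by $C_\eta(\eta'^{\gamma}\|g\|_\infty+\eta'^{\gamma-1}\|g\|_2)$. Choose first $\eta$ and then $\eta'$ small.
\end{proof}

All our error estimates involve the quantity
\begin{equation}\label{calE}
\calE=\K^{-\vartheta}+h^\nu+\eps^\kappa+\|\usf_0-U^0\|.
\end{equation}

\begin{theorem}[error estimates for the state equation]\label{th:state}
Let $j\in\{1,2\}$ and $g\in\W\cap L^q(0,T;\X^{\sigma-2js})$. Then
\begin{equation}\label{Serr}
\|(S^{(j)}-S^{(j)}_{\tau h})g\|_q\lesssim\calE\big(\|g\|_\W+\|g\|_{L^q(0,T;\X^{\sigma-2js})}\big).
\end{equation}
The bound for $j=1$ also holds for $S^*-S_{\tau h}^*$. Moreover,
\begin{equation}\label{Theta}
U(Z)=\usf_0+S_{\tau h}(\fsf+Z-\calL^s\usf_0)+\Theta,\qquad\|\Theta\|_q\lesssim\calE,
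\end{equation}
where $\Theta$ does not depend on $Z$.
\end{theorem}
\begin{proof}
We treat time, space and the initial datum in turn.
\step1 Let $w=Sg$. Differencing \eqref{integrated} at the nodes gives $DR_\tau w+\calL^s\Pi_\tau w=\Pi_\tau g$. Hence $(D+\calL^s)(S_\tau g-\Pi_\tau w)=D(R_\tau-\Pi_\tau)w$, or
\[
S_\tau g-\Pi_\tau w=(R_\tau-\Pi_\tau)w-\calL^{s(1-\theta_0)}S_\tau(R_\tau-\Pi_\tau)\calL^{s\theta_0}w.
\]
The operator $\calL^{s(1-\theta_0)}S_\tau$ is bounded on $L^q(Q)$ by \eqref{smooth} and Lemma~\ref{le:stab}. Lemmas~\ref{le:W} and~\ref{le:R} now give $\|(S-S_\tau)g\|_q\lesssim\K^{-\vartheta}\|g\|_\W$. By reflection the same bound holds for $S^*-S_\tau^*$, and therefore for $S^{(2)}-S_\tau^{(2)}=(S^*-S_\tau^*)S+S_\tau^*(S-S_\tau)$.
\step2 By \eqref{rep}, $S^{(j)}_\tau-S^{(j)}_{\tau h}=\mathcal T_j[F]$. Lemmas~\ref{le:F} and~\ref{le:stab} complete the proof of \eqref{Serr}, and reflection gives the adjoint version.
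\step3 Let $\hat U=\psi(\calL_h)^{-1}\pi_h\calL^s\usf_0$ and $v=U^0-\hat U$. Since $\usf_0-\hat U=\int_0^\infty F(\xi)\calL^s\usf_0\diff\xi$, Lemma~\ref{le:F} with $j=1$ gives $\|\usf_0-\hat U\|+\|v\|\lesssim\calE$. The identity in \eqref{Theta} holds with
\[
\Theta=\hat U-\usf_0+v-S_{\tau h}\psi(\calL_h)v=\hat U-\usf_0+\int_0^\infty(e^{-\xi D}D\mathbf 1)\,e^{-\xi\psi(\calL_h)}v\diff\xi.
\]
The weights $e^{-\xi D}D\mathbf 1$ are nonnegative and integrate to $\mathbf 1$, so \eqref{sub1} bounds the integral by $C\|v\|$.
\end{proof}

\section{Approximation of the fractional control problem}\label{sec:approx}
\subsection{An implicit fully discrete scheme}
Let $\mathbb Z$ be the space of functions that are constant on each $K\times I_k$ with $K\in\mathscr T_\Omega$, and let $\Pi_h$ be the averaging over the cells $K$. The discrete problem is to minimize $J(U(Z),Z)$ over $\mathbb Z_{\rm ad}=\{Z\in\mathbb Z:\asf\le Z\le\bsf\}$, where $U(Z)$ is given by \eqref{scheme}. It is strictly convex. Define the discrete adjoint state by $P(Z)=S_{\tau h}^*(U(Z)-\usf_d)$. The minimizer $\bar Z$, with $\bar U=U(\bar Z)$ and $\bar P=P(\bar Z)$, is characterized by
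\begin{equation}\label{dvi}
(\bar P+\mu\bar Z,Z-\bar Z)_{L^2(Q)}\ge0\qquad\forall Z\in\mathbb Z_{\rm ad},
\end{equation}
that is, by $\bar Z=\calN(\Pi_h\bar P)$. As in \cite{MR}, the \emph{postprocessed control} is $\tilde Z=\calN(\bar P)$.

\subsection{A priori error analysis}
To pass first order in space, we show that the error of a piecewise constant control is smaller in a negative norm. The level sets of $v$ in the next lemma may be arbitrarily irregular.

\begin{lemma}[negative norm estimate]\label{le:neg}
Assume {\rm(S$_\infty$)} and $1<\nu<\sigma<2$. If $\|v\|_{C^\nu}\le C_0$, then $\chi=\calN(\Pi_hv)-\calN(v)$ satisfies
\[
\|\chi\|\lesssim h,\qquad\|\calL^{-(\sigma-1)/2}\chi\|\lesssim h^\nu,
\]
with constants that depend on $v$ only through $C_0$.
\end{lemma}
\begin{proof}
The first bound is clear. Put $w_1=-v/\mu-\asf$ and $w_2=-v/\mu-\bsf$, so that $2\calN(v)=\asf+\bsf+|w_1|-|w_2|$. With $\mathcal J[w]=\Pi_h|w|-|\Pi_hw|\ge0$ we have
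\[
\chi=\chi_0-\tfrac12\mathcal J[w_1]+\tfrac12\mathcal J[w_2],\qquad\chi_0=(\Pi_h-I)\calN(v).
\]
The kernel $k_t$ of $e^{-t\calL}$ satisfies $0\le k_t(x,z)\le\mathcal G_t(x-z)$, where $\mathcal G_t$ is the heat kernel of $\R^n$. Since $k_t(x,\cdot)=e^{-t\calL/2}k_{t/2}(x,\cdot)$, it also satisfies $\|\nabla k_t(x,\cdot)\|_{L^2(\Omega)}\lesssim t^{-1/2-n/4}$. In Steps 1 and 2 let $t\ge h^2$.
\step1 Fix $x\in\Omega$ and let $\ell_h=1+|\log h|$. The cells that meet $B(x,\ell_h\sqrt t)$ have total measure at most $C(\ell_h\sqrt t)^n$. On each of them $\chi_0$ has mean zero, so we may subtract the mean of $k_t(x,\cdot)$ and use Poincar\'e's inequality. On the other cells the kernel has total mass at most $Ce^{-\ell_h^2/8}\lesssim h$. As $\|\chi_0\|\lesssim h$, we obtain
\[
\|e^{-t\calL}\chi_0\|\lesssim\ell_h^{n/2}h^2t^{-1/2}+h^2.
\]
\step2 Let $w\in\{w_1,w_2\}$, extended to $\R^n$ with bounded $C^\nu$-norm, and extend $\mathcal J[w]$ by zero. Let $\mathcal Au(x)$ denote the mean of $u$ over $B(x,2h)$. We claim that
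\begin{equation}\label{jensen}
\mathcal J[w]\le C_1(\mathcal A|w|-|w|)+C_2h^\nu\qquad\text{a.e. in }\R^n.
\end{equation}
On $B(x,2h)$, $w$ differs by $O(h^\nu)$ from its linear Taylor polynomial $l$ at $x$. So it suffices to prove \eqref{jensen} for $l$, at the point $x$, with $C_2=0$. We may assume $l(x)\ge0$. Then $\mathcal A|l|(x)-|l(x)|=2\mathcal Al_-(x)\ge0$, where $l_-=\max\{-l,0\}$. If $x\notin\Omega$, or if $l\ge0$ on $B(x,h)$, the left hand side vanishes. Otherwise $l(x)\le h|\nabla l|$, and so $\mathcal J[l](x)\le2h|\nabla l|$. In this case $l\le-\frac12h|\nabla l|$ on a fixed fraction of $B(x,2h)$, and so $\mathcal Al_-(x)\gtrsim h|\nabla l|$. This proves \eqref{jensen}.

The operator $\mathcal A$ commutes with convolution, and $|\mathcal Au-u|\lesssim h^2\sup|\nabla^2u|$. Since $|w|$ is Lipschitz, \eqref{jensen} gives
\[
0\le e^{-t\calL}\mathcal J[w]\le\mathcal G_t*\mathcal J[w]\le C_1(\mathcal A-I)(\mathcal G_t*|w|)+C_2h^\nu\lesssim h^2t^{-1/2}+h^\nu.
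\]
\step3 Fix $\theta\in(\nu-1,\sigma-1)$. For $h^2\le t\le1$ we use Steps 1 and 2 with $h/\sqrt t\le(h/\sqrt t)^\theta$. For $t\le h^2$ we use $\|\chi\|\lesssim h$. In both cases $\|e^{-t\calL}\chi\|\lesssim h^\nu t^{-\theta/2}$. For $t\ge1$ the semigroup property then gives $\|e^{-t\calL}\chi\|\lesssim h^\nu e^{-c_*t}$. Insert these bounds in $\calL^{-(\sigma-1)/2}\chi=C\int_0^\infty t^{(\sigma-3)/2}e^{-t\calL}\chi\diff t$.
\end{proof}

We can now prove the main result.

\begin{theorem}[error estimates: $s\in(0,1)$ and $\gamma\in{(0,1]}$]\label{th:main}
Assume {\rm(S$_2$)} or {\rm(S$_\infty$)}. Let $r\ge1$ and $\kappa\in(0,1)$, let $\vartheta$ and $\nu$ satisfy \eqref{theta} and \eqref{nu}, and let the data satisfy \eqref{data} for some $\sigma>\nu$. With $\calE=\K^{-\vartheta}+h^\nu+\eps^\kappa+\|\usf_0-U^0\|_{L^q(\Omega)}$ we have
\begin{align}
\|\oz-\bar Z\|_{L^q(Q)}&\lesssim\calE+h,\label{main1}\\
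\|\oz-\tilde Z\|_{L^q(Q)}+\|\op-\bar P\|_{L^q(Q)}&\lesssim\calE.\label{main2}
\end{align}
If, in addition, $\nu<1+2s$ and $\fsf\in L^q(0,T;\X^{\sigma-2s})$, then
\begin{equation}\label{main3}
\|\ou-\bar U\|_{L^q(Q)}\lesssim\calE.
\end{equation}
The hidden constants do not depend on $\K$, $h$, $\Ys$ or $U^0$, and no relation between these is required.
\end{theorem}
\begin{proof}
We compare $\bar Z$ with $\hat Z=\calN(\Pi_h\Pi_\tau\op)\in\mathbb Z_{\rm ad}$, in five steps.
\step1 We show that, if $j\in\{1,2\}$ and $\sigma<1+2js$, then
\begin{equation}\label{Zhat}
\|\hat Z-\oz\|_q\lesssim\calE+h,\qquad\|S_{\tau h}^{(j)}(\hat Z-\oz)\|_q\lesssim\calE.
\end{equation}
By Theorem~\ref{th:regt} and Lemma~\ref{le:R}, $\|\hat Z-\calN(\Pi_h\op)\|_q\lesssim\K^{-\vartheta}$. By stability it remains to consider $\chi=\calN(\Pi_h\op)-\calN(\op)$. Theorem~\ref{th:regx}, together with Lemma~\ref{le:holder} if $q=\infty$, gives $\|\chi\|_q\lesssim h^{\min\{\nu,1\}}$. This proves the first bound, and also the second if $\nu\le1$.

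If $\nu>1$, we are in (S$_\infty$) and $\op(t)$ is bounded in $C^\nu$. Write
\[
e^{-\xi\psi(\calL_h)}\pi_h\chi(t)=\big(\calL^{(\sigma-1)/2}e^{-\xi\calL^s}\big)\calL^{-(\sigma-1)/2}\chi(t)-F(\xi)\chi(t).
\]
By \eqref{smooth} and Lemma~\ref{le:neg}, the first term is bounded by $Ch^\nu\xi^{-(\sigma-1)/(2s)}$, where $(\sigma-1)/(2s)<j$. To the second we apply Lemma~\ref{le:F} with $(\nu-1,\sigma-1)$ in place of $(\nu,\sigma)$. Since $\X^{\sigma-1-2js}=X$, it is bounded by $C(h^{\nu-1}+\eps^\kappa)\xi^{-j\theta}h$. Lemma~\ref{le:stab} and \eqref{rep} now give \eqref{Zhat}.
\step2 Let $\Upsilon=P(\hat Z)-\op$. By \eqref{opt} and \eqref{Theta},
\[
\Upsilon=(S_{\tau h}^*-S^*)(\usf_0-\usf_d)+(S^{(2)}_{\tau h}-S^{(2)})\gsf+S_{\tau h}^{(2)}(\hat Z-\oz)+S^*_{\tau h}\Theta.
\]
Theorem~\ref{th:state} applies to the first term by \eqref{data}, and to the second by Theorems~\ref{th:regx} and~\ref{th:regt}. With \eqref{Zhat}, \eqref{Theta} and stability we get $\|\Upsilon\|_q\lesssim\calE$.
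\step3 Let $e=\bar Z-\hat Z$, so that $\bar P-\op=\Upsilon+S_{\tau h}^*S_{\tau h}e$. Since $e\in\mathbb Z$, the definition of $\hat Z$ gives $(\op+\mu\hat Z,e)_{L^2(Q)}\ge0$. Adding \eqref{dvi} with $Z=\hat Z$, we obtain
\[
\mu\|e\|_2^2\le-(\bar P-\op,e)_{L^2(Q)}=-(\Upsilon,e)_{L^2(Q)}-\|S_{\tau h}e\|_2^2.
\]
Hence $\|e\|_2\le\|\Upsilon\|_2/\mu\lesssim\calE$.
\step4 If $q=\infty$, we use $e=\calN(\Pi_h\Pi_\tau\bar P)-\calN(\Pi_h\Pi_\tau\op)$ and \eqref{ehrling} with a small $\delta$:
\[
\mu\|e\|_\infty\le\|\bar P-\op\|_\infty\le\|\Upsilon\|_\infty+C\|S_{\tau h}e\|_\infty\le\|\Upsilon\|_\infty+\tfrac\mu2\|e\|_\infty+C\|e\|_2.
\]
So $\|e\|_q\lesssim\calE$ in both settings. With \eqref{Zhat} this gives \eqref{main1}. It also gives $\|\bar P-\op\|_q\lesssim\calE$, and \eqref{main2} follows because $\calN$ is Lipschitz.
\step5 Under the additional assumptions we may take $\sigma<1+2s$. Then $\gsf\in L^q(0,T;\X^{\sigma-2s})$ by Theorem~\ref{th:regx}. In
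\[
\bar U-\ou=(S_{\tau h}-S)\gsf+S_{\tau h}(\hat Z-\oz)+S_{\tau h}e+\Theta,
\]
we bound the first two terms by \eqref{Serr} and \eqref{Zhat} with $j=1$, and the last two by Step 4 and \eqref{Theta}.
\end{proof}

To compare with \eqref{old}, we express the rates in terms of $N=\dim(\U\otimes\Ys)$.

\begin{corollary}[rates in terms of $N$]\label{co:N}
In the setting of Theorem~{\rm\ref{th:main}}, let $\mathscr T_\Omega$ be quasi-uniform with $h\le\frac12$, and let $\|\usf_0-U^0\|\lesssim h^\nu$, as is the case for $U^0=\pi_h\usf_0$. Let $\Ys$ be as in Proposition~{\rm\ref{pr:eps}(i)}, with $M\approx h^{-1}$ and $2|\log h|\le\sqrt{\lambda_0}\Y\lesssim|\log h|$. Then
\[
\|\oz-\bar Z\|_{L^q(Q)}\lesssim\K^{-\vartheta}+N^{-\frac{\min\{\nu,1\}}{n+1}},\qquad\|\oz-\tilde Z\|_{L^q(Q)}\lesssim\K^{-\vartheta}+N^{-\frac\nu{n+1}}.
\]
If $\Ys$ is as in Proposition~{\rm\ref{pr:eps}(ii)}, with $M=\lceil C|\log h|\rceil$ and $C$ large enough, the same bounds hold with $(N/\log^2N)^{-1/n}$ in place of $N^{-1/(n+1)}$.
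\end{corollary}
\begin{proof}
In both cases Proposition~\ref{pr:eps} gives $\eps\lesssim h^2|\log h|^2$. As $\nu<2$, we can choose $\kappa\in(\nu/2,1)$, and then $\eps^\kappa\lesssim h^\nu$. Finally, $N\approx h^{-n-1}$ in the first case and $N\approx h^{-n}|\log h|^2$ in the second.
\end{proof}

\begin{remark}[comparison with \eqref{old}]\rm
The analysis in \cite[\S6.2]{AOS} assumes $\zeta>3/(2s)$, $H^2$-regularity, $\usf_0\in\mathbb H^{1+s}(\Omega)$ and, for all $\epsilon>0$,
\[
\fsf\in H^1(0,T;\mathbb H^{1-\epsilon}(\Omega)),\qquad\usf_d\in H^1(0,T;L^2(\Omega))\cap L^2(0,T;\mathbb H^{1-\epsilon}(\Omega)).
\]
These conditions imply (S$_2$) and \eqref{data} with $\nu=1$ and $\sigma=1+s$. The initial value used there is an elliptic projection, with $L^2(\Omega)$-error of order $|\log N|^{2s}N^{-(1+s)/(n+1)}\lesssim h$ \cite[Proposition 4.7]{NOS3}. Using nodal values of $\usf_d$ in the cost, as is done there, changes $\Upsilon$ only by $O(\K^{-\vartheta})$. So on uniform grids \eqref{old} holds without the logarithm for all $\gamma>\frac12$. For $\gamma\le\frac12$ it holds, again without the logarithm, with $\tau$ replaced by $\tau^{\gamma+1/2-\epsilon}$. The choice $r=2$ gives first order in $L^2(Q)$ for every $\gamma$.
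\end{remark}

\begin{remark}[the data for $q=\infty$]\rm
Assume (S$_\infty$). Let $\fsf$ and $\usf_d$ be Lipschitz on $\bar Q$ and vanish on $\partial\Omega\times(0,T)$, and let $\usf_0\in\X^2$. By Lemma~\ref{le:holder}, \eqref{main1}--\eqref{main3} hold for all $\nu<\min\{1+2s,\nu_\Omega\}$. This includes $\nu=1$ if $\Omega$ is convex. If also $\Delta\usf_d\in L^\infty(Q)$, then \eqref{main2} holds for all $\nu<\min\{1+4s,\nu_\Omega\}$. This proves items 2 and 3 of the introduction.

The example of \cite[\S7]{AOS}, posed on a square, has such data. The state error was observed there to decay like $N^{-2/3}$, and this rate was left unexplained. On triangular meshes, \eqref{main3} gives the spatial rate $N^{-2/3+\epsilon}$ for $s\ge\frac12$, in the maximum norm. For $s<\frac12$ it gives only $N^{-(1+2s)/3+\epsilon}$.
\end{remark}

\subsection{Optimality of the rates}
We close by showing that the estimate for the piecewise constant control is sharp. We make no such claim for the bounds $1+4s$ and $1+2s$ on the spatial orders in \eqref{main2} and \eqref{main3}.

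\begin{proposition}[lower bound]\label{pr:lower}
Assume {\rm(S$_2$)} or {\rm(S$_\infty$)}. Let $\asf<0<\bsf$, $\fsf=0$ and $\usf_0=0$, and let the meshes be quasi-uniform. There is a polynomial $g$ such that, for $\usf_d=g(t)\varphi_1$, all large $\K$ and all small $h$,
\[
\inf_{Z\in\mathbb Z}\|\oz-Z\|_{L^q(Q)}\gtrsim\K^{-\min\{1,\,r(\gamma+1/q)\}}+h.
\]
\end{proposition}
\begin{proof}
On multiples of $\varphi_1$, $S$ acts as a scalar convolution $S_1$, which is compact on $C([0,T])$. Without constraints, the optimality system gives $\ou-\usf_d=w(t)\varphi_1$ with $(I+\mu^{-1}S_1S_1^*)w=-g$. This operator is injective, hence an isomorphism of $C([0,T])$. By density there is a polynomial $g$ with $w(T)\ne0$. Since $\varphi_1$ is bounded, we can scale $g$ so that the constraints are inactive. Then $\oz=z(t)\varphi_1$, where
\[
z=-\mu^{-1}S_1^*w=C(T-t)^\gamma(1+o(1))\quad\text{as }t\uparrow T,\qquad C\ne0.
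\]
For $Z\in\mathbb Z$, both $\|\oz-\Pi_\tau\oz\|_q$ and $\|\oz-\Pi_h\oz\|_q$ are at most $2\|\oz-Z\|_q$. The last time interval alone gives $\|\oz-\Pi_\tau\oz\|_q\gtrsim\tau_\K^{\gamma+1/q}\approx\K^{-r(\gamma+1/q)}$.

Next, let $\Pi$ denote averaging on shape regular, quasi-uniform partitions of size $\delta$. For smooth $\tilde v$, Taylor expansion gives $\liminf_{\delta\to0}\delta^{-1}\|\tilde v-\Pi\tilde v\|_{L^1}\ge c_*\|\nabla\tilde v\|_{L^1}$. By density and Poincar\'e's inequality, the same holds for every $v\in W^{1,1}$. Applied to $\varphi_1$, this gives the lower bound $h$. The function $z$ is absolutely continuous by Theorem~\ref{th:regt}, and it is nonconstant on some compact subinterval of $(0,T)$, where $\tau_k\approx\K^{-1}$. Applied there, the same fact gives the lower bound $\K^{-1}$.
\end{proof}

\end{document}
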